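# A Short Proof of Asymptotic Normality for the Re-weighted Nadaraya-Watson Estimator of Conditional Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Wang and Xiong (2017) on the pointwise bias and asymptotic normality of the re-weighted Nadaraya-Watson estimator of conditional density. Positivity of the weights reduces the estimator to a single kernel average with a nonrandom kernel, so neither an expansion of the weights nor a blocking argument is needed. As in that theorem, the data are stationary and $\alpha$-mixing with locally bounded joint densities, the kernels are bounded symmetric densities with compact support, and the conditional density is locally twice continuously differentiable. The mixing exponent need only exceed 2, the design density need only be positive and continuous at the point considered, and the bandwidths $h_n,b_n\to0$ need only satisfy $nh_nb_n\to\infty$.

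**Keywords** re-weighted Nadaraya-Watson estimation; conditional density; $\alpha$-mixing; asymptotic normality

**2020 Mathematics Subject Classification** 62G07; 62E20

## 1 Introduction

The re-weighted Nadaraya-Watson (RNW) method adjusts a kernel smoother by empirical likelihood weights, so that it has the bias of the local linear smoother while its weights stay nonnegative. Hall, Wolff and Yao (1999) introduced it for conditional distribution functions. It was carried over to regression by Cai (2001) and to conditional densities by De Gooijer and Zerom (2003). Later applications include expected shortfall (see Kato (2012)) and conformal prediction (see Lee, Xu and Xie (2024)).

The weights depend on the whole sample through a Lagrange multiplier. Cai (2001) and De Gooijer and Zerom (2003) replaced the multiplier by a nonrandom approximation and then used a relation of the form

$$\sum_{i=1}^n(1+e_{ni})z_{ni}=\{1+o_p(1)\}\sum_{i=1}^nz_{ni},\quad\text{where }\max_{1\le i\le n}|e_{ni}|=o_p(1).\tag{1.1}$$

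Wang and Xiong (2017) observed that (1.1) is valid for terms of one sign, but cannot be taken for granted otherwise. Following Liang (2012), they avoided it by expanding the weights up to a cubic remainder. Their proof then estimates the four resulting sums and a random bias term, and treats the leading sum by Bernstein's blocks. We know of no other proof of their theorem.

This paper removes the random multiplier *before centering*, while all terms are still nonnegative. Let $h_n$ and $b_n$ be the bandwidths for the covariate and the response. The multiplier depends on the covariates alone, so its distance from the root of the corresponding population equation is $o_p((nh_nb_n)^{-1/2})$. By positivity, substituting this root causes a relative error of the same order, which is negligible. What remains is one ordinary kernel average. Its first-order bias vanishes exactly, by the definition of the root, so one Taylor expansion and one central limit theorem finish the proof.

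Several ingredients are known. Centering a multiplier at a population root is familiar from misspecified moment models (see Schennach (2007)), and locating the root of a monotone estimating equation by a change of sign is classical (see Huber (1964)). The central limit theorem is proved by a known telescoping method, whose sources are given in Remark 4.1. The contribution here is the reduction described above and the short proof that it yields. Apart from elementary probability, the only result quoted is the covariance inequality for bounded mixing variables.

Section 2 defines the estimator. Section 3 states the theorem, under conditions implied by those of Wang and Xiong (2017). Section 4 contains the proof, and the Appendix records the covariance inequality.

## 2 Model and RNW Estimator

### 2.1 Model

The observations $(X_i,Y_i)$, $i\ge1$, form a strictly stationary sequence in $\mathbb R^2$. Write $\mathcal F_j^k=\sigma\{(X_i,Y_i):j\le i\le k\}$ and

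$$\alpha(m)=\sup_{k\ge1}\ \sup\big\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_1^k,\ B\in\mathcal F_{k+m}^\infty\big\}.$$

Suppose that $(X_1,Y_1)$ has density $f(\cdot,\cdot)$ and $X_1$ has density $g(\cdot)$. We fix a point $(x,y)$ with $g(x)>0$ and estimate $f(y|x)=f(x,y)/g(x)$.

### 2.2 RNW estimator

Take kernels $K,\Lambda$ and positive bandwidths $h=h_n$, $b=b_n$. Put

$$\Lambda_b(\cdot)=\frac{\Lambda(\cdot/b)}{b},\qquad u_i=\frac{X_i-x}{h},\qquad v_i=u_iK(u_i).$$

The RNW estimator is

$$\widehat f_{RNW}(y|x)=\frac{\sum_{i=1}^np_iK(u_i)\Lambda_b(Y_i-y)}{\sum_{i=1}^np_iK(u_i)},\tag{2.1}$$

where $(p_1,\dots,p_n)$ maximizes $\sum_{i=1}^n\log p_i$ under the constraints

$$p_i\ge0,\qquad\sum_{i=1}^np_i=1,\qquad\sum_{i=1}^np_iv_i=0.\tag{2.2}$$

On samples where this does not define the estimator, it may be given any value.

We recall the usual form of the solution (see Owen (1988)). Suppose that a number $\eta$ satisfies

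$$1+\eta v_i>0\quad(1\le i\le n),\qquad\sum_{i=1}^n\frac{v_i}{1+\eta v_i}=0.\tag{2.3}$$

Then the unique maximizer is

$$p_i=\frac1{n(1+\eta v_i)}.\tag{2.4}$$

Indeed, these weights satisfy $\sum p_iv_i=0$, and hence $\sum p_i=\sum p_i(1+\eta v_i)=1$. For any $(q_i)$ satisfying (2.2), we have $\sum\log(q_i/p_i)\le\sum(q_i/p_i-1)=0$, with equality only if $q_i=p_i$ for all $i$.

## 3 Assumptions and the Main Result

Below, $C$ is a positive constant that does not depend on $n$ and may differ between occurrences. We write

$$f^{(i,j)}(y|x)=\frac{\partial^{i+j}f(y|x)}{\partial x^i\partial y^j},\qquad\Delta_{ij}=\int u^iK^j(u)\,\mathrm du,\qquad\nabla_{ij}=\int w^i\Lambda^j(w)\,\mathrm dw.$$

The conditions refer to fixed neighborhoods $U(x)$ of $x$ and $U(y)$ of $y$.

(B1) $K$ and $\Lambda$ are bounded, symmetric probability densities that vanish outside $[-1,1]$.

(B2) (i) $g$ is continuous at $x$;

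(ii) $f(\cdot|\cdot)$ is twice continuously differentiable on $U(x)\times U(y)$, and $f(y|x)>0$.

(B3) The vectors $(X_1,X_{m+1})$ and $(X_1,X_{m+1},Y_1,Y_{m+1})$ have densities that are bounded, uniformly in $m\ge1$, on $U(x)^2$ and $U(x)^2\times U(y)^2$ respectively.

(B4) $h\to0$, $b\to0$ and $nhb\to\infty$.

**Remark 3.1** These conditions follow from those of Wang and Xiong (2017). Conditions (B1), (B2)(ii) and (B3) are their (A1), (A2)(ii) and (A3)(i),(iv). Condition (B2)(i) replaces their bounded second derivative of $g$. Their (A3)(ii),(iii) are not used, and neither is the part of their (A4) that links the bandwidths to the mixing coefficients.

**Theorem 3.1** *Assume* (B1)-(B4), *and let $\alpha(m)=O(m^{-\lambda})$ for some $\lambda>2$. Then $\widehat f_{RNW}(y|x)$ is well defined with probability tending to one, and there are nonrandom numbers*

$$\beta_n=\frac12h^2\Delta_{21}f^{(2,0)}(y|x)+\frac12b^2\nabla_{21}f^{(0,2)}(y|x)+o(h^2+b^2)\tag{3.1}$$

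*such that*

$$(nhb)^{\frac12}\big\{\widehat f_{RNW}(y|x)-f(y|x)-\beta_n\big\}\xrightarrow{D}N\big(0,\sigma^2(y|x)\big),\tag{3.2}$$

*where $\sigma^2(y|x)=f(y|x)\Delta_{02}\nabla_{02}/g(x)$. In particular,*

$$\widehat f_{RNW}(y|x)-f(y|x)=\beta_n+O_p\big((nhb)^{-\frac12}\big).\tag{3.3}$$

**Remark 3.2** Theorem 3.1 of Wang and Xiong (2017) asserts (3.3) and (3.2) under their (A1)-(A4) and $\lambda>3$, with a remainder $o_p(h^2+b^2)$ in (3.1). It is therefore contained in the theorem above.

## 4 Proof

One lemma supplies both the variance bound and the limit law.

**Lemma 4.1** *Let $\alpha(m)=O(m^{-\lambda})$ with $\lambda>2$, and let $0<a=a_n\to0$. Let $\xi_j=\varphi_n(X_j,Y_j)$, where the $\varphi_n$ are nonrandom real Borel functions. Suppose that, for large $n$,*

$$|\xi_1|\le C,\qquad E|\xi_1|\le Ca,\qquad\sup_{m\ge1}E|\xi_1\xi_{m+1}|\le Ca^2.\tag{4.1}$$

*Then the following hold.*

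(1) $\mathrm{Var}\big(\sum_{j=1}^n\xi_j\big)=O(na)$.

(2) *If also $na\to\infty$ and $E\xi_1^2/a\to\sigma^2$, then $(na)^{-1/2}\sum_{j=1}^n(\xi_j-E\xi_j)\xrightarrow{D}N(0,\sigma^2)$.*

**Remark 4.1** The proof of (2) is a form of the Lindeberg method for dependent variables, developed by Rio (1995) and applied to kernel density estimators by Coulon-Prieur and Doukhan (2000). The version with characteristic functions appears in Bardet, Doukhan, Lang and Ragache (2008). For kernel density estimators under $\alpha$-mixing, El Machkouri (2011) already used the Lindeberg method to remove the bandwidth restrictions caused by blocking.

**Proof** For complex variables, write $\mathrm{Cov}(U,V)=E(UV)-EU\,EV$. Let $j<k$, let $U$ be $\mathcal F_1^j$-measurable with $|U|\le|\xi_j|$, and let $V$ be $\mathcal F_k^k$-measurable with $|V|\le|\xi_k|$. Then $|\mathrm{Cov}(U,V)|$ is at most $E|\xi_j\xi_k|+(E|\xi_1|)^2\le Ca^2$. By Lemma 5.1 it is also at most $C\alpha(k-j)$. Thus

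$$|\mathrm{Cov}(U,V)|\le d_{k-j},\qquad d_m:=C\min\{a^2,m^{-\lambda}\}.\tag{4.2}$$

Splitting the sum at $m=a^{-2/\lambda}$ and using $\lambda>2$, we get

$$D_n:=\sum_{m\ge1}d_m=O(a^{2-2/\lambda})=o(a).$$

Hence $\mathrm{Var}(\sum_j\xi_j)\le nE\xi_1^2+2nD_n=O(na)$, which is (1).

For (2), fix a real $\tau\ne0$ and put

$$\theta=\tau(na)^{-\frac12},\qquad Z_j=e^{\mathrm i\theta\xi_j},\qquad\mu=EZ_1,\qquad Q_k=Z_1\cdots Z_k,\qquad Q_0=1.$$

We have $Q_{k-1}=1+\sum_{j<k}Q_{j-1}(Z_j-1)$, $|Q_{j-1}|=1$ and $|Z_j-1|\le|\theta\xi_j|$. So (4.2) gives

$$|EQ_k-\mu EQ_{k-1}|=|\mathrm{Cov}(Q_{k-1},Z_k)|=\Big|\sum_{j<k}\mathrm{Cov}\big(Q_{j-1}(Z_j-1),\,Z_k-1\big)\Big|\le\theta^2D_n.$$

Since $|\mu|\le1$, induction on $k$ yields $|EQ_n-\mu^n|\le n\theta^2D_n=\tau^2D_n/a\to0$. Multiplying by $e^{-\mathrm in\theta E\xi_1}$, we see that the characteristic function of the normalized sum at $\tau$ differs by $o(1)$ from

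$$\big\{Ee^{\mathrm i\theta(\xi_1-E\xi_1)}\big\}^n=\Big\{1-\frac{\theta^2}2\mathrm{Var}(\xi_1)\big(1+O(|\theta|)\big)\Big\}^n\longrightarrow e^{-\tau^2\sigma^2/2}.$$

Here we used $|\xi_1|\le C$, $\theta\to0$ and $\mathrm{Var}(\xi_1)/a\to\sigma^2$. This proves (2). $\square$

**Proof of Theorem 3.1** Put $r_n=(nhb)^{-1/2}$, so that $r_n\to0$. Throughout, $n$ is sufficiently large.

Let $H_n$ be any nonrandom, uniformly bounded Borel functions that vanish outside $[-1,1]$. By (B2), $g$ and $f(\cdot,\cdot)$ are bounded near $x$ and $(x,y)$ respectively. Together with (B1) and (B3), this shows that (4.1) holds for

$$\xi_i=H_n(u_i)\ \text{ with }a=h,\qquad\text{and for}\qquad\xi_i=H_n(u_i)\Lambda\Big(\frac{Y_i-y}b\Big)\ \text{ with }a=hb.\tag{4.3}$$

By Lemma 4.1(1), the variance of $(nh)^{-1}\sum_iH_n(u_i)$ is $O((nh)^{-1})=O(br_n^2)=o(r_n^2)$. Therefore

$$\frac1{nh}\sum_{i=1}^nH_n(u_i)=\int H_n(u)g(x+hu)\,\mathrm du+o_p(r_n).\tag{4.4}$$

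**Step 1** We locate the multiplier. Let $\delta=1/(2\sup K)$, and for $|t|\le\delta$ define the tilted kernel

$$K_t(u)=\frac{K(u)}{1+tuK(u)}.$$

The denominator lies in $[\frac12,\frac32]$, and $K_s(u)-K_t(u)=(t-s)uK_s(u)K_t(u)$. Hence

$$\tfrac23K\le K_t\le2K,\qquad|K_s-K_t|\le C|s-t|K_t\qquad(|s|,|t|\le\delta).\tag{4.5}$$

On $[-\delta,\delta]$ consider

$$\widehat\psi_n(t)=\frac1{nh}\sum_{i=1}^nu_iK_t(u_i),\qquad\psi_n(t)=\int uK_t(u)g(x+hu)\,\mathrm du.$$

Any zero of $\widehat\psi_n$ satisfies (2.3). Also, $\widehat\psi_n$ is continuous, and it is strictly decreasing unless all the $v_i$ vanish.

By symmetry of $K$ and continuity of $g$ at $x$, we have $\psi_n(0)\to0$. By (4.5) and $g(x)>0$, there is a constant $c>0$ such that

$$\psi_n'(t)=-\int u^2K_t^2(u)g(x+hu)\,\mathrm du\le-c\qquad(|t|\le\delta).$$

So $\psi_n$ has a zero $t_n$, which is nonrandom, and $|t_n|\le|\psi_n(0)|/c\to0$. For each fixed $\varepsilon>0$, equation (4.4) with $H_n(u)=uK_{t_n\mp\varepsilon r_n}(u)$ gives

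$$\widehat\psi_n(t_n-\varepsilon r_n)\ge c\varepsilon r_n+o_p(r_n),\qquad\widehat\psi_n(t_n+\varepsilon r_n)\le-c\varepsilon r_n+o_p(r_n).$$

Thus, with probability tending to one, $\widehat\psi_n$ changes sign between these two points. It then has a unique zero $\eta$ in $[-\delta,\delta]$, and $|\eta-t_n|<\varepsilon r_n$. On this event some $K(u_i)$ is positive, so the estimator is well defined, with weights (2.4). Since $\varepsilon$ is arbitrary,

$$\eta=t_n+o_p(r_n).\tag{4.6}$$

**Step 2** We reduce the estimator to a kernel average. Put

$$L_n(u)=\frac{K_{t_n}(u)}{\int K_{t_n}(z)g(x+hz)\,\mathrm dz},\qquad T_n=\frac1{nh}\sum_{i=1}^nL_n(u_i)\Lambda_b(Y_i-y).$$

The kernel $L_n$ is nonrandom. By (4.5) and $t_n\to0$, it converges uniformly to $K/g(x)$.

From (2.1) and (2.4),

$$\widehat f_{RNW}(y|x)=\frac{\sum_{i=1}^nK_\eta(u_i)\Lambda_b(Y_i-y)}{\sum_{i=1}^nK_\eta(u_i)}.$$

All terms in both sums are nonnegative. By (4.5), each sum therefore equals the same sum with $t_n$ in place of $\eta$, multiplied by a factor within $C|\eta-t_n|$ of 1. By (4.6), both factors are $1+o_p(r_n)$. Moreover, (4.4) gives $(nh)^{-1}\sum_iL_n(u_i)=1+o_p(r_n)$. Consequently,

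$$\widehat f_{RNW}(y|x)=\{1+o_p(r_n)\}\,T_n.\tag{4.7}$$

**Step 3** We compute the bias $\beta_n:=ET_n-f(y|x)$. The function $\pi_n(u)=L_n(u)g(x+hu)$ is a probability density on $[-1,1]$ that converges uniformly to $K$. Its mean is exactly zero, because $\psi_n(t_n)=0$. A change of variables gives

$$ET_n=\iint f(y+bw\,|\,x+hu)\,\pi_n(u)\Lambda(w)\,\mathrm du\,\mathrm dw.$$

Expand $f(y+bw\,|\,x+hu)$ to second order at $(x,y)$. By (B2)(ii), the remainder is $o(h^2+b^2)$ uniformly for $|u|,|w|\le1$. The terms in $u$, $w$ and $uw$ integrate to zero, since $\pi_n$ and $\Lambda$ both have mean zero. Hence

$$\beta_n=\frac12h^2f^{(2,0)}(y|x)\int u^2\pi_n(u)\,\mathrm du+\frac12b^2f^{(0,2)}(y|x)\nabla_{21}+o(h^2+b^2).$$

As $\int u^2\pi_n(u)\,\mathrm du\to\Delta_{21}$, this is (3.1).

**Step 4** We obtain the limit law. Take $\xi_i=L_n(u_i)\Lambda((Y_i-y)/b)$ and $a=hb$, so that $T_n=(na)^{-1}\sum_i\xi_i$. Condition (4.1) holds by (4.3), and

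$$\frac{E\xi_1^2}{hb}=\iint L_n^2(u)\Lambda^2(w)f(x+hu,y+bw)\,\mathrm du\,\mathrm dw\longrightarrow\frac{\Delta_{02}\nabla_{02}f(x,y)}{g^2(x)}=\sigma^2(y|x).$$

Lemma 4.1(2) gives $(T_n-ET_n)/r_n\xrightarrow{D}N(0,\sigma^2(y|x))$. Since $ET_n\to f(y|x)$, we have $T_n=O_p(1)$, and (4.7) becomes $\widehat f_{RNW}(y|x)=T_n+o_p(r_n)$. Slutsky's theorem now yields (3.2), and (3.3) follows. $\square$

**Remark 4.2** The reduction (4.7) relies on $\Lambda\ge0$ and on $b\to0$, which makes $(nh)^{-1/2}$ negligible compared with $r_n$. It does not apply as it stands to conditional means or distribution functions, whose estimators fluctuate at the rate $(nh)^{-1/2}$ themselves.

## 5 Appendix

**Lemma 5.1** (Ibragimov (1962); see also Hall and Heyde (1980), Theorem A.5) *Let $U$ and $V$ be bounded real random variables, measurable with respect to $\mathcal F_1^j$ and $\mathcal F_{j+m}^\infty$ respectively, where $j,m\ge1$. Then*

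$$|E(UV)-EU\,EV|\le4\|U\|_\infty\|V\|_\infty\,\alpha(m).$$

Separating real and imaginary parts gives the same inequality for complex variables, with 16 in place of 4.
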